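\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\emptyset\varnothing
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\D{\mathcal D}
\def\Ex{\mathbb E}
\def\cl{\operatorname{cl}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A criterion for the rate of hypothesis testing\\ for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued sample comes from an unknown stationary ergodic process, and a family
$H_0$ is to be tested against all other such processes, with finitely many Type~II errors
almost surely. Ryabko characterized the families for which this is possible at every
fixed level. We determine how fast the level can be sent to zero. For any rate $a_n$,
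from arbitrarily slow to exponential, we give a necessary and sufficient condition on
$H_0$ for the existence of a test whose p-value is $O(a_n)$ under every alternative.
The test can be taken valid under optional stopping. A likelihood-ratio formula for the
best exponent follows, on the polynomial scale, the exponential scale, and every other
concave scale. We also show that two natural simplifications of the criterion are
impossible. Examining the alternatives one at a time gives the right exponent on the
exponential scale and on no smaller one, and the compact hypotheses that admit a given
rate do not form a Borel set.
\end{abstract}
\centerline{\em Keywords: Hypothesis testing, ergodic processes, p-values, ergodic decomposition.}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ are the first letters of a stationary ergodic process over a
finite alphabet, and that we must say whether the process belongs to a family $H_0$. Every
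other stationary ergodic process is an alternative. Under each alternative the test should,
with probability one, reject from some time on. Under $H_0$ the probability of rejection
should not exceed a prescribed level.

Ryabko \cite{r09} found the condition under which this can be done at every constant level:
the ergodic decomposition of each process in the closure of $H_0$ must be concentrated on
$H_0$. The condition does not say how strong the evidence against $H_0$ can become. Can the
level at sample size $n$ be $1/\log n$, or $n^{-2}$, or $e^{-\sqrt n}$? We answer this
question for every $H_0$, with no mixing assumption on either hypothesis.

\noindent{\bf Prior work.}
Conditions for the existence of consistent tests were given by Dembo and Peres \cite{dp}
for i.i.d.\ data, and by Kieffer \cite{kief} and Nobel \cite{nob} for ergodic data. The
criterion of \cite{r09} is developed further in \cite{r12,r19}, and Yao \cite{yao1,yao2}
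has recently settled questions from \cite{r19} on the relations between notions of
consistency. These criteria are qualitative.

The study of the decay of p-values goes back to Bahadur \cite{bah}, and it mostly concerns
the limit of $n^{-1}\log p$. B.~Ryabko \cite{br} showed that universal codes attain the best
limit for the uniform i.i.d.\ null against all ergodic alternatives. For i.i.d.\ data and an
arbitrary null, Ram and Ramdas \cite{rr} identified the best exponential growth of evidence
against one alternative. Ramdas \cite{ram} and Degenne and Serr\'e \cite{ds} characterized
the i.i.d.\ classes on which one test attains it, and \cite{ds} also studies tests built
against mixtures of alternatives. Results of this type disregard factors $e^{o(n)}$. For a
stationary ergodic null the best rate is often subexponential, and then such a factor is
the whole answer. We know of no earlier criterion for these rates.

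\noindent{\bf The results.}
For a rate $a=(a_n)$ we enlarge the closure of $H_0$ to a set called the $a$-closure.
Roughly, a stationary process belongs to it if members of $H_0$ can imitate that process for
$n$ steps with probability much larger than $a_n$. Our main result, stated precisely in
Section~\ref{s:main}, reads as follows.

\noindent{\bf Theorem.} There is a test whose p-value is almost surely $O(a_n)$ under every
alternative if and only if the ergodic decomposition of each process in the $a$-closure of
$H_0$ is concentrated on $H_0$.

The condition of \cite{r09} is equivalent to the statement that this holds for at least one
rate. In deriving that equivalence we also replace the test proposed in \cite{r09}, which is
not always consistent. We then express the best exponent on each scale through likelihood
ratios, and find all attainable rates in two examples. Section~\ref{s:simple} shows why the
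criterion has to involve non-ergodic processes, and why rates cannot be read off the
distributional distance. The proof of the main theorem gives the existence of a test with
the required rate, but not an algorithm for finding it.

Several ideas are borrowed. Domination at a prescribed rate appears in Kleijn's remote
contiguity \cite{kle}, and the use of minimax theorems in testing is due to Le Cam and Kraft
\cite{kra}. Lemma~\ref{l:dual} adapts the change-of-measure arguments of Nikishin \cite{nik}
and Yan \cite{yan}. Covering by countably many small closed sets, and discarding the open
pieces that can be so covered, are standard in the theory of packing dimension (see
\cite{jp}). That dimension is not a Borel function either \cite{mm}.

\section{Preliminaries}
The alphabet $A$ is finite and has at least two letters, $A^*$ is the set of nonempty words,
and $\sigma$ is the shift on $A^\infty$. A process is a Borel probability measure $\rho$ on
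$A^\infty$. For $T\subset A^n$ we abbreviate $\rho(X_{1..n}\in T)$ to $\rho(T)$, and likewise
for single words. A process is {\em carried} by a countable family of sets if their union has
probability one. We write $\pi(u)$ for the periodic process that repeats the word $u$ with a
uniformly random phase.

Let $\S$ be the set of stationary processes and $\E$ the set of stationary ergodic ones. The
weak topology on $\S$ is metrized by the distributional distance
$$d(\rho,\mu)=\sum_{k\ge1}2^{-k}|\rho(B_k)-\mu(B_k)|,$$
where $B_1,B_2,\dots$ lists $A^*$ in length-lexicographic order. Replacing $\rho(B_k)$ by the
frequency of $B_k$ in $X_{1..n}$ gives the empirical distance $\hat d(X_{1..n},\mu)$. The set
$\S$ is compact and convex, and $\E$ is the set of its extreme points, which is a $G_\delta$
set. Each $\mu\in\S$ has a unique {\bf ergodic decomposition}
$\mu=\int\xi\,dW_\mu(\xi)$ with $W_\mu(\E)=1$; see \cite{gray}. For an arbitrary set $H$,
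the equality $W_\mu(H)=1$ means that $H$ contains a Borel set of measure one, and
$W_\mu(H)=0$ means that its complement does. Facts about Polish spaces and analytic sets are
taken from \cite{kec}.

Throughout, $H_0\subset\E$ is nonempty and $K$ is its closed convex hull. Unless stated
otherwise, the set of alternatives is $H_1=\E\setminus H_0$.

\begin{definition}[tests and p-values]
A test $\psi:A^*\to\{0,1\}$ is consistent at levels $(\alpha_n)$ if
$\rho(\psi(X_{1..n})=1)\le\alpha_n$ for all $n$ and all $\rho\in H_0$, and if under every
$\xi\in H_1$, almost surely, $\psi(X_{1..n})=1$ for all large $n$. A function
$p:A^*\to[0,1]$ is a sequential p-value if
$$\rho\big(p(X_{1..n})\le\alpha\text{ for some }n\big)\le\alpha
\qquad\text{for all }\rho\in H_0,\ \alpha\in(0,1).$$
\end{definition}

A {\bf rate} is a positive nonincreasing sequence $a_n\to0$ with $a_n=O(a_{n+1})$. Examples
are $1/\log(n+1)$, $n^{-\gamma}$, $e^{-\sqrt n}$ and $e^{-\gamma n}$, where $\gamma>0$.

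\begin{definition}[$a$-closure]
A process $\mu\in\S$ belongs to $\cl_aH_0$ if there are $\rho_k\in H_0$, $n_k\in\N$ and
$c_k\ge0$, $k\in\N$, such that
\begin{equation}\label{eq:series}
\sum_kc_ka_{n_k}<\infty\qquad\text{and}\qquad
\sum_kc_k\frac{\rho_k(X_{1..n_k})}{\mu(X_{1..n_k})}=\infty\quad\mu\text{-a.s.}
\end{equation}
\end{definition}

Here is the simplest way to belong to this set. If $\rho_k\in H_0$, $\mu\in\S$ and $b_k>0$, then
\begin{equation}\label{eq:imit}
\rho_k\ge b_k\mu\text{ on }A^{n_k}\text{ for all }k,\quad \sup_k b_k/a_{n_k}=\infty
\quad\Longrightarrow\quad\mu\in\cl_aH_0.
\end{equation}
Indeed, pass to a subsequence with $\sum a_{n_k}/b_k<\infty$ and put $c_k=1/b_k$. Taking
$n_k=k$ and $b_k=1/2$ shows that $\cl_aH_0$ contains the ordinary closure $\cl H_0$.

\section{Main results}\label{s:main}
Our tests are built from closed sets of sequences. For a closed set $D\subset A^\infty$ put
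$$D_n=\{x_{1..n}:x\in D\},\qquad s_n(D)=\sup_{\rho\in H_0}\rho(D_n).$$
Call $D$ {\em thin} (for the rate $a$) if $s_n(D)=O(a_n)$. Given a sequence
$\D=(D^1,D^2,\dots)$ of closed sets, define
$$p_\D(X_{1..n})=\min\Big\{1,\ \inf\{2^js_n(D^j):X_{1..n}\in D^j_n\}\Big\}.$$
This is always a sequential p-value (Lemma~\ref{l:valid}). The statements of this section are
proved in Section~\ref{s:proofs}.

\begin{theorem}\label{th:main}
For every $H_0\subset\E$ and every rate $a$, conditions (i)--(iv) are equivalent.
\begin{itemize}
\item[(i)] For every positive sequence $(\alpha_n)$ with $\alpha_n/a_n\to\infty$, some test is
consistent at levels $(\alpha_n)$.
\item[(ii)] Some sequential p-value satisfies $p(X_{1..n})=O(a_n)$ almost surely under every
$\xi\in H_1$.
\item[(iii)] One countable family of thin sets carries every $\xi\in H_1$.
\item[(iv)] $W_\mu(H_0)=1$ for every $\mu\in\cl_aH_0$.
\end{itemize}
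The same holds for any analytic (in particular, any Borel) set $H_1\subset\E$ in place of
$\E\setminus H_0$, if the equality in (iv) is replaced by $W_\mu(H_1)=0$.
\end{theorem}

When these conditions hold we call $a$ {\em attainable}. The constant in (ii) may depend on
the realization. Note that (i) asks only for validity at each fixed sample size, and lets the
test depend on the levels. By (ii), one test then serves all these levels and remains valid
under optional stopping.

If only exponents matter, the series in \eqref{eq:series} can be replaced by a single
likelihood ratio. A {\em scale} is a concave sequence $(r_n)_{n\ge0}$ with $r_0=0$ and
$r_n\to\infty$. For instance, $r_n=\log(n+1)$ measures polynomial decay and $r_n=n$
exponential decay. With $\sup\emptyset=0$, define
$$\kappa_r(H_0)=\sup\{t>0:(e^{-tr_n})\text{ is attainable}\},$$
$$\ell_r(\mu,\rho)=\operatorname*{ess\,inf}_{\mu}\ \liminf_{n\to\infty}
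\frac1{r_n}\log\frac{\mu(X_{1..n})}{\rho(X_{1..n})}.$$

\begin{theorem}[best exponent]\label{th:exp}
For every $H_0\subset\E$ and every scale $r$,
\begin{equation}\label{eq:exp}
\kappa_r(H_0)=\inf\{\ell_r(\mu,\rho):\ \rho\in K,\ \mu\in\S,\ W_\mu(H_0)=0\}.
\end{equation}
\end{theorem}

If no particular rate is required, the sets can be chosen once and for all. For
$f:A^m\to\mathbb Q$ and $N\in\N$ let
$$S_nf(x)=\sum_{i=1}^nf(x_{i..i+m-1}),\qquad
D_{f,N}=\{x:S_nf(x)\ge n/N\text{ for all }n\ge N\},$$
and let $\D^0$ enumerate these sets over all $m$, $f$ and $N$.

\begin{corollary}\label{c:fixed}
For every $H_0\subset\E$, conditions (a)--(d) are equivalent.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1)$, some test is consistent at the constant level $\alpha$.
\item[(b)] $p_{\D^0}(X_{1..n})\to0$ almost surely under every alternative.
\item[(c)] $W_\rho(H_0)=1$ for every $\rho\in\cl H_0$.
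\item[(d)] Some rate is attainable.
\end{itemize}
\end{corollary}

The value of $p_{\D^0}$ can only increase when $H_0$ grows. Applying its validity to the
hypothesis consisting of the true process, we see that with probability at least $1-\alpha$
no true hypothesis at all is ever rejected at level $\alpha$.

The equivalence of (a) and (c) is Ryabko's \cite[Theorem~1]{r09}. That theorem also asserts,
under (c), the consistency of a specific test. It accepts when $\hat d(X_{1..n},H_0)$ is at
most the smallest radius that guarantees level $\alpha$. This assertion needs a correction.
Take $A=\{0,1\}$ and
$$H_0=\{\pi(0),\pi(1)\}\cup\{\pi(0^m1^m):m\in\N\}.$$
The closure adds only $(\pi(0)+\pi(1))/2$, so (c) holds. Every member of $H_0$ gives the
letter $0$ probability $0$, $1/2$ or $1$. Under $\pi(0^n1^n)$, however, the frequency of $0$
in $X_{1..n}$ lies in $[1/8,3/8]\cup[5/8,7/8]$ with probability tending to $1/2$. For
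$\alpha=1/4$ the radius is therefore eventually at least $1/16$, and Bernoulli alternatives
close to $\pi(0)$ are accepted for all large $n$. None of our proofs relies on \cite{r09}.

\section{Examples}\label{s:ex}
\noindent{\bf Hidden Markov processes.}
Let $M$ be the set of processes emitted by a stationary Markov chain with at most $k$ states,
each state emitting a letter according to its own law, and let $H_0=M\cap\E$. Tests of this
hypothesis are discussed in \cite{kief,r09}. We claim that {\em $a$ is attainable if and only
if $n^{-1}\log a_n\to0$}.

Let $0,1\in A$ and let $\rho\in H_0$ be the uniform i.i.d.\ process. Obtain an ergodic process
$\xi$ from it by overwriting every $m$th letter with $1$, the phase being uniform. Then $\xi$
can produce $0^{m-1}$ but not $0^m$. For $m\ge k+2$ this puts $\xi$ outside $H_0$, because a
chain that emits $0^{k+1}$ repeats a state and so can emit longer runs. Since
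$\rho\ge|A|^{-\lceil n/m\rceil}\xi$ on $A^n$, condition (iv) and \eqref{eq:imit} force
$|A|^{-n/m}=O(a_n)$ for all large $m$. This proves necessity.

Conversely, $M$ is compact and consists of finite mixtures of members of $H_0$, so (c) holds.
As shown in the proof of Corollary~\ref{c:fixed}, every alternative is then carried by the
sets $D_{f,N}$ for which $f$ has nonpositive mean throughout $K\supset M$. Fix such a set. For
all large $L$, the mean of $S_Lf$ is at most $L/(2N)$ whatever the parameters and the initial
state. Otherwise a limit of the parameters and of the time-averaged laws of the state would
give a member of $M$ under which $f$ has positive mean. Cut the sample into blocks of such a
length $L$. The terms of $S_nf$ that straddle two blocks contribute $O(n/L)$. For $L$ large,
Azuma's inequality therefore bounds $s_n(D_{f,N})$ by $O(e^{-\delta n})$ with $\delta>0$.
Thus (iii) holds for every subexponential rate.

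\smallskip
\noindent{\bf Rare bursts.}
Let $A=B\cup\{*\}$, where $*\notin B$ is a blank, and let $\mu$ be a stationary process over
$B$. Take integers $1\le n_1<n_2<\cdots$ and $q_j\ge2$ with $q_j\to\infty$. The process
$\rho_j$ is made of independent blocks of length $2n_jq_j$, with a uniform phase. Each block
has $2n_j$ letters drawn from $\mu$, followed by blanks. These processes are ergodic and tend
to $\pi(*)$, so $H_0=\{\pi(*),\rho_1,\rho_2,\dots\}$ is a compact subset of $\E$. Clearly
$W_\mu(H_0)=0$, and
\begin{equation}\label{eq:burst}
\rho_j(T)=\frac{(2n_j-n+1)^+}{2n_jq_j}\,\mu(T)\qquad\text{for }T\subset B^n.
\end{equation}
In particular, $\rho_j\ge\mu/(2q_j)$ on $A^{n_j}$.

The alternatives $\xi$ with $\xi(*)>0$ are all carried by one countable family of closed sets
whose $s_n$ decay exponentially. Indeed, such a $\xi$ almost surely produces a prefix $v$
containing a word $*w*$ with $w\in B^*$, and $v$ is possible under at most one member of
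$H_0$. If there is none, use the cylinder of $v$. If it is $\rho_j$, some word has different
probabilities under $\xi$ and $\rho_j$. For $N\in\N$, use the set of sequences that start with
$v$ and in which, from time $N$ on, the frequency of this word stays at least $1/N$ away from
its $\rho_j$-probability. The bounded differences inequality, applied to the blocks given the
phase, supplies the exponential bound.

Now let $n_j=j$ and $q_j=\lceil2j^\gamma\rceil$ with $\gamma>0$. The remaining alternatives
are carried by $B^\infty$, and $s_n(B^\infty)=O(n^{-\gamma})$ by \eqref{eq:burst}. Together
with \eqref{eq:imit}, this shows that {\em $a$ is attainable if and only if
$n^{-\gamma}=O(a_n)$}.

\section{Simpler criteria}\label{s:simple}
The alternatives are ergodic, so one might expect ergodic $\mu$ to suffice in \eqref{eq:exp}.
This is so on the exponential scale and fails completely on every smaller one. The result is
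a testing analogue of Shields' theorem that universal codes have no redundancy rate
\cite{shi}.

\begin{theorem}[one alternative at a time]\label{th:erg}
Let $r$ be a scale. If $\lim r_n/n>0$, the infimum in \eqref{eq:exp} can always be restricted
to $\mu\in H_1$. If $\lim r_n/n=0$, there is a compact $H_0\subset\E$, over five letters, such
that $\ell_r(\xi,\rho)=\infty$ for all $\xi\in H_1$ and $\rho\in K$, and yet
$\kappa_r(H_0)=0$.
\end{theorem}

One might also hope to read the best rate off the speed at which samples from $H_0$ approach
$K$, or at least off countably many conditions on finite-dimensional distributions. Neither
is possible, even for compact subsets of $\E$, all of which satisfy (c).

\begin{theorem}[no Borel criterion]\label{th:borel}
Let $A=\{0,1\}$ and let $a$ and $a'$ be any rates.
\begin{itemize}
\item[(i)] Among nonempty compact subsets of $\E$, with the Hausdorff metric, those for which
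$a$ is attainable do not form a Borel set.
\item[(ii)] There is a compact $H_0\subset\E$ for which $a$ is attainable, but for which no
test of the form ``reject if and only if $\hat d(X_{1..n},F)>\gamma_n$'', with
$H_0\subset F\subset K$, is consistent at levels $O(a'_n)$.
\end{itemize}
\end{theorem}

\section{Proofs}\label{s:proofs}
We use Fan's minimax theorem \cite{fan} in the following form. Let $\Phi$ be a nonempty
compact convex set in a Hausdorff topological vector space, and let $\mathcal H$ be a convex
family of real concave upper semicontinuous functions on $\Phi$. If $\max h\ge t$ for each
$h\in\mathcal H$, then there is a $\phi\in\Phi$ with $h(\phi)\ge t$ for all
$h\in\mathcal H$. Four lemmas precede the proofs of the theorems.

\begin{lemma}[validity]\label{l:valid}
For any sequence $\D$ of closed sets, $p_\D$ is a sequential p-value.
\end{lemma}
\begin{proof}
Let $\alpha<\beta<1$, and let $n_j$ be the least $n$ with $2^js_n(D^j)<\beta$, if there is
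one. If $p_\D(X_{1..n})\le\alpha$, then for some $j$ we have $n\ge n_j$ and
$X_{1..n}\in D^j_n$, and hence $X_{1..n_j}\in D^j_{n_j}$. Under $\rho\in H_0$ the union of the
latter events has probability at most $\sum_j2^{-j}\beta=\beta$. Let $\beta\downarrow\alpha$.
\end{proof}

\begin{lemma}[duality]\label{l:dual}
A process $\mu\in\S$ belongs to $\cl_aH_0$ if and only if $\mu(D)=0$ for every thin set $D$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:series} holds and $D$ is thin. The $\mu$-integral over $D$ of the
divergent series is at most $\sum_kc_k\rho_k(D_{n_k})<\infty$. Thus $\mu(D)=0$.

Now suppose that $\mu\notin\cl_aH_0$. Let $\mathcal Y$ be the convex hull of the bounded random
variables
$$Y_{\rho,n}=\frac{\rho(X_{1..n})}{a_n\,\mu(X_{1..n})},\qquad\rho\in H_0,\ n\in\N.$$
If for each $j$ there were a $Y_j\in\mathcal Y$ with $\mu(Y_j\le2^j)<2^{-j}$, then
$\sum_j2^{-j}Y_j$ would diverge almost surely by the Borel--Cantelli lemma, and this would be
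a series as in \eqref{eq:series}. So there is a $C>1$ with $\mu(Y\le C)\ge1/C$ for all
$Y\in\mathcal Y$.

The set $\Phi=\{g\in L^2(\mu):0\le g\le1,\ \Ex_\mu g\ge1/C\}$ is convex and weakly compact.
For each $Y\in\mathcal Y$, the indicator $g$ of $\{Y\le C\}$ belongs to $\Phi$ and has
$\Ex_\mu gY\le C$. By the minimax theorem, one $g\in\Phi$ satisfies this inequality for all
$Y\in\mathcal Y$. For $w\in A^n$ put $\bar g(w)=\Ex_\mu(g\mid X_{1..n}=w)$, with
$\bar g(w)=0$ if $\mu(w)=0$. Taking $Y=Y_{\rho,n}$ gives
$$\sum_{w\in A^n}\rho(w)\bar g(w)\le Ca_n\qquad(\rho\in H_0,\ n\in\N).$$
Hence the closed set $\{x:\bar g(x_{1..n})\ge\delta\text{ for all }n\}$ is thin for every
$\delta>0$. Almost surely on the event $\{g>0\}$, the martingale $\bar g(X_{1..n})$ has
positive terms and the positive limit $g$. This event has positive probability, and therefore
so does one of these thin sets.
\end{proof}

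The next lemma is the main step. Each alternative may come with its own thin sets, and there
are uncountably many alternatives. A category argument in the space of mixing measures
reduces them to one countable family.

\begin{lemma}[a common family]\label{l:cover}
Let $\theta\mapsto\xi_\theta$ be a continuous map from a Polish space $\Theta$ to $\S$. Suppose
that, for every Borel probability measure $W$ on $\Theta$, the mixture
$\mu_W=\int\xi_\theta\,dW(\theta)$ is carried by countably many thin sets. Then one countable
family of thin sets carries every $\xi_\theta$.
\end{lemma}
\begin{proof}
For $C\in\N$ let $\Phi_C$ be the set of functions $\phi:A^*\to[0,1]$ such that
$\sum_{w\in A^n}\rho(w)\phi(w)\le Ca_n$ for all $n$ and all $\rho\in H_0$. It is convex, and
compact in the product topology. For $\mu\in\S$ put
$$u(\phi,\mu)=\Ex_\mu\inf_n\phi(X_{1..n}),\qquad v_C(\mu)=\max_{\phi\in\Phi_C}u(\phi,\mu).$$
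The function $u$ is concave in $\phi$ and affine in $\mu$. It is jointly upper semicontinuous,
being the decreasing limit of the continuous functions $\Ex_\mu\min_{n\le N}\phi(X_{1..n})$.
Thus the maximum exists, and $v_C$ is convex and upper semicontinuous.

If $D$ is thin, the indicator $\phi$ of $\bigcup_nD_n$ belongs to some $\Phi_C$ and has
$u(\phi,\mu)=\mu(D)$. Finite unions of thin sets are thin, so the assumption gives
\begin{equation}\label{eq:one}
\sup_Cv_C(\mu_W)=1\quad\text{for every }W.
\end{equation}
In the other direction, if $\phi\in\Phi_C$, then
$D^\phi=\{x:\phi(x_{1..n})\ge1/2\text{ for all }n\}$ is thin, and
\begin{equation}\label{eq:back}
1-\mu(D^\phi)\le2\big(1-u(\phi,\mu)\big)\quad\text{for every }\mu\in\S.
\end{equation}

Fix $\epsilon>0$. Say that a set $Q\subset\Theta$ is {\em covered} if there is a countable
family of thin sets such that each $\xi_\theta$, $\theta\in Q$, gives probability at least
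$1-2\epsilon$ to one of them. Countable unions of covered sets are covered. Since $\Theta$ has
a countable base, the union $U$ of all covered open sets is covered. Suppose that the closed
set $Z=\Theta\setminus U$ is nonempty.

The probability measures on $Z$ form a Polish space in the weak topology, and
$W\mapsto\mu_W$ is continuous on it. By \eqref{eq:one}, this space is the union of the closed
sets
$$F_C=\{W:v_C(\mu_W)\ge1-\epsilon\},\qquad C\in\N.$$
By Baire's theorem some $F_C$ has nonempty interior. Finitely supported measures are dense,
so the interior contains one, with masses $\lambda_1,\dots,\lambda_k>0$ at points
$\theta_1,\dots,\theta_k\in Z$. Let $V_i\subset\Theta$ be the open ball of radius $\eta$ around
$\theta_i$. If each $W_i$ is a finitely supported probability measure on $V_i\cap Z$, then
$\sum_i\lambda_iW_i$ is within Prokhorov distance $\eta$ of that measure. For $\eta$ small
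enough, all such choices of $W_1,\dots,W_k$ therefore satisfy
$$1-\epsilon\le v_C\Big(\sum_i\lambda_i\mu_{W_i}\Big)\le\sum_i\lambda_iv_C(\mu_{W_i}).$$
The measures $W_i$ can be chosen independently of one another. Consequently there is an index
$i$ such that $v_C(\mu_{W_i})\ge1-\epsilon$ for {\em every} finitely supported $W_i$ on
$V_i\cap Z$.

Apply the minimax theorem to the functions $u(\cdot,\mu_{W_i})$ on $\Phi_C$. It gives one
$\phi\in\Phi_C$ with $u(\phi,\xi_\theta)\ge1-\epsilon$ for all $\theta\in V_i\cap Z$. By
\eqref{eq:back}, $V_i\cap Z$ is covered. Then the open set $V_i\subset U\cup(V_i\cap Z)$ is
covered too, and $\theta_i\in U$, a contradiction. Hence $\Theta$ is covered. The union of the
families obtained for $\epsilon=1/2,1/3,\dots$ is as required.
\end{proof}

The last lemma relates thin sets to likelihood ratios. Its first part is a version of the
classical upper bound on the slope of a p-value \cite{bah}.

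\begin{lemma}[exponents]\label{l:exp}
Let $r$ be a scale, $t>0$, $a_n=e^{-tr_n}$ and $\mu\in\S$.
\begin{itemize}
\item[(a)] If $\mu$ is carried by countably many thin sets, then $\ell_r(\mu,\rho)\ge t$ for
all $\rho\in K$.
\item[(b)] If $\mu\in\cl_aH_0$, then $\ell_r(\mu,\rho)\le t$ for some $\rho\in K$.
\end{itemize}
\end{lemma}
\begin{proof}
Concavity gives $0<r_{n+1}-r_n\le r_1$, so $a$ is a rate. For integers $m\ge0$, let $N_m$ be
the least $n\ge1$ with $r_n\ge m$.

(a) Let $D$ be thin, $\rho\in K$ and $0<t'<t$. Consider the event that
$X_{1..N_m}\in D_{N_m}$ and $\mu(X_{1..n})\le e^{t'm}\rho(X_{1..n})$ for some $n\ge N_m$.
Splitting it into disjoint cylinders according to the first such $n$, we bound its
$\mu$-probability by
$$e^{t'm}\rho(D_{N_m})\le e^{t'm}s_{N_m}(D)=O(e^{(t'-t)m}).$$
Almost surely, only finitely many of these events occur. Taking $m=\lfloor r_n\rfloor$, we see
that the lower limit in the definition of $\ell_r$ is at least $t'$ almost surely on $D$. Now
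let $t'\uparrow t$ and let $D$ range over the countable family.

(b) Take a series as in \eqref{eq:series}, normalized so that $\sum_kc_ka_{n_k}=1$, and put
$\rho=\sum_kc_ka_{n_k}\rho_k\in K$. Suppose that $\ell_r(\mu,\rho)>t'>t$. Then, $\mu$-almost
surely, the event
$$G_m=\{\rho(X_{1..N_m})\le e^{-t'm}\mu(X_{1..N_m})\}$$
occurs for all large $m$. Let $I_m=\{k:m\le r_{n_k}<m+1\}$, and let $Y_m$ be the sum of the
terms of the divergent series with $k\in I_m$. For these $k$ we have $n_k\ge N_m$ and
$1\le e^{t(m+1)}a_{n_k}$. Hence $Y_m$ is integrable, and
$$\Ex_\mu(Y_m1_{G_m})\le\sum_{k\in I_m}c_k\rho_k(G_m)\le e^{t(m+1)}\rho(G_m)
\le e^{t(m+1)-t'm}.$$
The bound is summable. So $\sum_mY_m<\infty$ almost surely, contrary to \eqref{eq:series}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{th:main}.}
In both versions of the theorem, (iv) says that $W_\mu(H_1)=0$ for all $\mu\in\cl_aH_0$.

{\em (iii) $\Rightarrow$ (ii).} Let $\D$ enumerate the family. If $x\in D^j$, then
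$p_\D(x_{1..n})\le2^js_n(D^j)=O(a_n)$. Validity is Lemma~\ref{l:valid}.

{\em (ii) $\Rightarrow$ (i).} Reject when $p(X_{1..n})\le\alpha_n$.

{\em (i) $\Rightarrow$ (iv).} Let $\mu$ satisfy \eqref{eq:series}, and put
$b_n=\sum_{k:n_k=n}c_k$. Since $\sum_nb_na_n<\infty$, there are $\alpha_n>0$ with
$\alpha_n/a_n\to\infty$ and $\sum_nb_n\alpha_n<\infty$. Let $\psi$ be consistent at these
levels, and let $R$ be the event that it rejects for all large $n$. We have
$$\Ex_\mu\sum_kc_k\,\psi(X_{1..n_k})\frac{\rho_k(X_{1..n_k})}{\mu(X_{1..n_k})}
\le\sum_kc_k\alpha_{n_k}<\infty.$$
For each $n$, the terms of the divergent series with $n_k=n$ add up to at most
$b_n/\mu(X_{1..n})$, which is almost surely finite. That series therefore converges almost
surely on $R$, and so $\mu(R)=0$. The Borel set $\{\xi:\xi(R)=0\}$ thus has $W_\mu$-measure one,
and it is disjoint from $H_1$.

{\em (iv) $\Rightarrow$ (iii).} If $H_1=\E\setminus H_0$, then (iv) and the inclusion
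$\cl H_0\subset\cl_aH_0$ give $H_0=\E\cap\cl H_0$, so that $H_1$ is Borel. In both versions,
then, $H_1$ is analytic. We may assume it nonempty, in which case it is the image of a Polish
space under a continuous map $\theta\mapsto\xi_\theta$. We check the assumption of
Lemma~\ref{l:cover}. Let $\mu=\mu_W$. By uniqueness of the ergodic decomposition, $W_\mu$ is
the image of $W$. Since $W$ is tight, $W_\mu(H_1)=1$.

Among countable unions of thin sets choose one, $G$, of maximal $\mu$-probability. The members
of $H_0$ are stationary, so $s_{n+1}(\sigma^{-1}D)=s_n(D)$. As $a_n=O(a_{n+1})$, the preimage
of a thin set under $\sigma$ is thin. Replacing $G$ by $\bigcup_{i\ge0}\sigma^{-i}G$, we may
assume that $\sigma^{-1}G\subset G$. Then $G$ is invariant up to a $\mu$-null set.

Suppose that $\mu(G)<1$. The process $\mu'=\mu(\,\cdot\mid G^c)$ is stationary, and by
maximality it gives probability zero to every thin set. By Lemma~\ref{l:dual},
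$\mu'\in\cl_aH_0$. On the other hand, $\mu$ is a convex combination of stationary processes in
which $\mu'$ has positive weight. Hence $W_{\mu'}\ll W_\mu$ and $W_{\mu'}(H_1)=1$, contrary to
(iv). Thus $\mu(G)=1$, and Lemma~\ref{l:cover} yields (iii).
\qed

\medskip
\noindent{\em Proof of Theorem~\ref{th:exp}.}
Let $\lambda$ be the infimum in \eqref{eq:exp}. It is nonnegative, because
$\rho(X_{1..n})/\mu(X_{1..n})$ is a nonnegative $\mu$-supermartingale and so is almost surely
bounded. If $(e^{-tr_n})$ is attainable, the family in (iii) carries every $\mu$ with
$W_\mu(H_0)=0$, and Lemma~\ref{l:exp}(a) gives $\lambda\ge t$. Thus
$\kappa_r(H_0)\le\lambda$.

Now let $0<t<\lambda$ and $a_n=e^{-tr_n}$. Since $\ell_r(\xi,\xi)=0$, no alternative lies in
$K$, so $H_0=K\cap\E$ is Borel. Suppose that $W_\mu(H_1)>0$ for some $\mu\in\cl_aH_0$, and let
$\mu'$ have the ergodic decomposition $W_\mu(\,\cdot\mid H_1)$. Then $\mu'\ll\mu$, so
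$\mu'\in\cl_aH_0$ by Lemma~\ref{l:dual}. Lemma~\ref{l:exp}(b) gives $\lambda\le t$, a
contradiction. Hence (iv) holds and $a$ is attainable.
\qed

\medskip
\noindent{\em Proof of Corollary~\ref{c:fixed}.}
Condition (b) implies (a) by Lemma~\ref{l:valid}, and (d) implies (a) by
Theorem~\ref{th:main}(i). Assume (a), and let $R_\alpha$ be the event that the test of level
$\alpha$ rejects for all large $n$. The level bound extends by continuity to each
$\rho\in\cl H_0$, so $\rho(R_\alpha)\le\alpha$ by Fatou's lemma. The event
$\bigcap_{k\ge2}R_{1/k}$ is thus $\rho$-null, while it has probability one under every
alternative. This gives (c).

Assume (c), and let $\xi\in H_1$. Then $\xi\notin\cl H_0$. By Milman's theorem the extreme
points of $K$ lie in $\cl H_0$. Since $\xi$ is extreme in $\S$, it follows that $\xi\notin K$.
The Hahn--Banach theorem and uniform approximation give an $f:A^m\to\mathbb Q$ with
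$\Ex_\xi f>0$ and $\Ex_\rho f\le0$ for all $\rho\in K$. By the ergodic theorem, $\xi$ is
carried by the sets $D_{f,N}$, $N\in\N$.

The functions $g_i(\rho)=\Ex_\rho(2^{-i}S_{2^i}f)^+$ are continuous on $\S$, and by
stationarity they do not increase with $i$. By (c) and the ergodic theorem they tend to zero on
the compact set $\cl H_0$, and by Dini's theorem the convergence is uniform. Markov's
inequality gives $s_n(D_{f,N})\le N\sup_{H_0}g_i$ whenever $2^i\ge N$ and $n\ge2^i+m$. Hence
$s_n(D_{f,N})\to0$, which proves (b).

Finally, let $e_n=1/n+\sum_j2^{-j}s_n(D^j)$, the sum being over those $D^j\in\D^0$ for which
$s_n(D^j)\to0$. Then $e_n\to0$, and $a_n=\sup_ke_k2^{-(n-k)^+}$ is a rate with $a_n\ge e_n$.
All these sets are thin for $a$, which proves (d).
\qed

\medskip
\noindent{\em Proof of Theorem~\ref{th:erg}.}
The limit of $r_n/n$ exists by concavity. Suppose that it is positive. The
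Shannon--McMillan--Breiman theorem for stationary processes \cite[Chapter~3]{gray2} says that,
for $W_\mu$-almost every $\xi$, both $-n^{-1}\log\mu(X_{1..n})$ and
$-n^{-1}\log\xi(X_{1..n})$ converge $\xi$-almost surely to the entropy rate of $\xi$. So if
$\ell_r(\mu,\rho)<t$, then $\ell_r(\xi,\rho)<t$ for a set of $\xi$ of positive
$W_\mu$-measure. This proves the first statement.

Now suppose that $r_n=o(n)$. Fix an infinite minimal binary subshift, such as a Sturmian one,
and a stationary process on it. Since the subshift is infinite, there are words
$U_1,U_2,\dots$ occurring in it, none of which is a prefix of another. By minimality there is
a $g_j$ such that each of its words of length $g_j$ contains $U_j$. Put $n_0=0$. For
$j=1,2,\dots$ choose $k_j$ so large that $m_j=g_jk_j$ satisfies
$$m_j>n_{j-1},\qquad k_j2^{-k_j}\le\exp(-j^4r_{m_j}).$$
Let $n_j$ be the least $n\ge m_j$ with $r_n\ge j^2r_{m_j}$, and put
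$q_j=\lceil2\exp(jr_{m_j})\rceil$. By concavity,
\begin{equation}\label{eq:double}
r_{2n_j}\le2r_{n_j}\le2(j^2r_{m_j}+r_1)\le4j^2r_{m_j}.
\end{equation}

Let $B=\{0,1\}^2$, and view a sequence over $B$ as two binary tracks. Let
$\Sigma\subset B^\infty$ consist of the sequences with the following two properties. The first
track lies in the subshift. For each $j$, the bits of the second track at the starting
positions of the occurrences of $U_j$ repeat some pattern of length $k_j$ periodically. The
set $\Sigma$ is closed and $\sigma\Sigma\subset\Sigma$.

Define $\mu$ on $\Sigma$ by drawing the first track from the stationary process, drawing all
patterns independently and uniformly, and setting the unused bits to $0$. Given the first
track, a shift only rotates patterns, so $\mu$ is stationary. For $x\in\Sigma$ let $P_j(x)$ be
the $j$th pattern up to rotation. This function is shift-invariant and is determined by
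$x_{1..m_j}$. Each of its values has $\mu$-probability at most $k_j2^{-k_j}$.

Let $H_0$ be the rare-bursts hypothesis of Section~\ref{s:ex} with these $\mu$, $n_j$ and
$q_j$. We have $\rho_j\ge\mu/(2q_j)$ on $A^{n_j}$ and $\log(2q_j)=o(r_{n_j})$. By
\eqref{eq:imit}, no rate $(e^{-tr_n})$ with $t>0$ is attainable. So $\kappa_r(H_0)=0$.

By Lemma~\ref{l:exp}(a), it remains to show that each alternative $\xi$ is carried by countably
many closed sets with $s_n=O(e^{-tr_n})$ for every $t$. If $\xi(*)>0$, this was shown in
Section~\ref{s:ex}. Otherwise $\xi(B^\infty)=1$, and $\xi(\Sigma)\in\{0,1\}$ by ergodicity. If
$\xi(\Sigma)=0$, use the cylinders of those words over $B$ that begin no sequence in $\Sigma$.
By \eqref{eq:burst}, these words are impossible under $H_0$.

If $\xi(\Sigma)=1$, every $P_j$ is $\xi$-almost surely constant. Let $D\subset\Sigma$ be the
closed set on which all the $P_j$ take these constant values. Then $\xi(D)=1$ and
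$\pi(*)(D_n)=0$. By \eqref{eq:burst}, $\rho_j(D_n)=0$ for $n>2n_j$. For $j\ge4$,
\eqref{eq:burst} and \eqref{eq:double} give
$$\rho_j(D_n)\le\begin{cases}
1/q_j\le e^{-jr_n}&\text{if }n\le m_j,\\
\mu(D_{m_j})\le\exp(-j^4r_{m_j})\le e^{-jr_n}&\text{if }m_j\le n\le2n_j.
\end{cases}$$
The least $j$ with $2n_j\ge n$ tends to infinity with $n$. Hence $s_n(D)=O(e^{-tr_n})$ for
every $t$.
\qed

\medskip
\noindent{\em Proof of Theorem~\ref{th:borel}.}
We attach a hypothesis to each tree, in such a way that $a$ is attainable exactly when the
tree has no infinite branch. Number the finite sequences of natural numbers (the nodes) by
$j=0,1,2,\dots$, so that the root is $0$ and the parent $j^-$ of $j$ is less than $j$. A tree
is a set of nodes that contains the root and is closed under taking parents. Write
$\|\cdot\|_n$ for the total variation distance on $A^n$.

Start with the word $u_0=1$ and with $m_0=n_0=1$, and write $\pi_j=\pi(u_j)$. For
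$j=1,2,\dots$ make the following choices in order.
\begin{itemize}
\item Put $u_j=(u_{j^-})^L0^j1$ and $m_j=j|u_j|$, where $L\ge1$ is so large that
$m_j>m_{j-1}$ and $\|\pi_j-\pi_{j^-}\|_{n_{j-1}}\le2^{-j-1}$.
\item Take an integer $q_j\ge\max(4j,1/a_{m_j})$.
\item Take a multiple $n_j$ of $|u_j|$ with $n_j>\max(n_{j-1},m_j)$ and
$a_{n_j}+a'_{n_j}\le2^{-j}/q_j$.
\end{itemize}
Put $\rho_j=\pi\big(u_j^{2n_j/|u_j|}\,0^{2n_j(q_j-1)}\big)$. Then
\begin{equation}\label{eq:tree}
\rho_j(1)\le1/q_j\le1/4,\qquad\pi_j(1)\ge1/2,\qquad\rho_j\ge\pi_j/(2q_j)\text{ on }A^{n_j}.
\end{equation}
For a tree $T$ let $H(T)=\{\pi(0)\}\cup\{\rho_j:j\in T,\ j\ge1\}$. Since $\rho_j\to\pi(0)$,
this is a compact subset of $\E$, and it depends continuously on $T$ in the product topology.
Take $H_0=H(T)$.

Suppose that $T$ has an infinite branch. Along it the processes $\pi_j$ converge to some
$\nu\in\S$, and $\|\nu-\pi_j\|_{n_j}\le2^{-j-1}$ for the nodes $j$ of the branch. As
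$\nu(1)\ge1/2$, we have $W_\nu(H_0)<1$. If $s_n(D)\le Ca_n$ for all $n$, then by
\eqref{eq:tree}, for $j\ge1$ on the branch,
$$\nu(D)\le2^{-j-1}+\pi_j(D_{n_j})\le2^{-j-1}+2q_jCa_{n_j}\to0.$$
By Lemma~\ref{l:dual}, $\nu\in\cl_aH_0$, and so $a$ is not attainable.

Suppose instead that $T$ has no infinite branch. Let $D^N$ be the closed set of those $x$ for
which
\begin{itemize}
\item $x_{1..n}$ contains at least $n/N$ ones for every $n\ge N$, and
\item $\rho_j(x_{1..\max(m_j,N)})=0$ for every $j\in T$, $j\ge1$.
\end{itemize}
Let $n\ge N$. Then $\pi(0)(D^N_n)=0$, and $\rho_j(D^N_n)=0$ if $j\in T$ and $n\ge m_j$. If
$n<m_j$, Markov's inequality gives $\rho_j(D^N_n)\le N/q_j\le Na_n$. So $D^N$ is thin.

Under any alternative, almost every $x$ satisfies the first requirement for some $N$ and lies
outside the finite support of each $\rho_j\in H_0$. Fix such $x$ and $N$, and say that a node
$j\in T$, $j\ge1$, {\em matches} if $\rho_j(x_{1..m_j})>0$. If $j\ge2N$ matches, then
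$x_{1..m_j}$ has at least $2|u_j|$ ones. This window is shorter than the long run of zeros in
$\rho_j$, so all these ones lie in a single stretch of copies of $u_j$. The window therefore
contains $u_j$, and with it the word $10^j1$.

If a node $i>j$ also matches, then $\rho_i(10^j1)>0$. But the maximal runs of zeros under
$\rho_i$ are the long run, whose length exceeds $i$, and runs whose lengths are the non-root
nodes on the path to $i$. Hence $j$ is an ancestor of $i$. The matching nodes $j\ge2N$ thus
form a chain in $T$, and this chain must be finite. For each of the finitely many matching
nodes, $\rho_j(x_{1..n})=0$ for large $n$. So $x\in D^{N'}$ for all large $N'$, and $a$ is
attainable by Theorem~\ref{th:main}(iii). The trees without an infinite branch do not form a
Borel set \cite[Section~27.A]{kec}, and (i) follows.

For (ii), let $T$ consist of the root and all its children, so that $a$ is attainable. A
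consistent test of the stated form must eventually reject Bernoulli processes arbitrarily
close to $\pi(0)\in F$. Hence $\limsup\gamma_n\le0$. A word of length $n_j$ that is possible
under $\pi_j$ has frequency of ones $\pi_j(1)\ge1/2$, whereas $\rho(1)\le1/4$ on $K$. Its
empirical distance from $F$ is thus at least $1/16$, and for large $j$ it is rejected. By
\eqref{eq:tree}, for large $j\in T$ the Type~I error at time $n_j$ is at least
$1/(2q_j)\ge2^{j-1}a'_{n_j}$.
\qed

\begin{thebibliography}{99}
\bibitem{bah} R. R. Bahadur. {\em Some Limit Theorems in Statistics}. SIAM, 1971.
\bibitem{ds} R. Degenne, G. Serr\'e. The optimal rates of sequential testing and bandit
identification. arXiv:2612.05673, 2026.
\bibitem{dp} A. Dembo, Y. Peres. A topological criterion for hypothesis testing.
{\em Ann. Statist.} 22, 106--117, 1994.
\bibitem{fan} K. Fan. Minimax theorems. {\em Proc. Nat. Acad. Sci. USA} 39, 42--47, 1953.
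\bibitem{gray} R. Gray. {\em Probability, Random Processes, and Ergodic Properties}.
Springer, 1988.
\bibitem{gray2} R. Gray. {\em Entropy and Information Theory}. Springer, 1990.
\bibitem{jp} H. Joyce, D. Preiss. On the existence of subsets of finite positive packing
measure. {\em Mathematika} 42, 15--24, 1995.
\bibitem{kec} A. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{kief} J. C. Kieffer. Strongly consistent code-based identification and order
estimation for constrained finite-state model classes. {\em IEEE Trans. Inform. Theory} 39,
893--902, 1993.
\bibitem{kle} B. J. K. Kleijn. On the frequentist validity of Bayesian limits.
arXiv:1611.08444, 2016.
\bibitem{kra} C. Kraft. Some conditions for consistency and uniform consistency of
statistical procedures. {\em Univ. California Publ. Statist.} 2, 1955.
\bibitem{mm} P. Mattila, R. D. Mauldin. Measure and dimension functions: measurability and
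densities. {\em Math. Proc. Cambridge Philos. Soc.} 121, 81--100, 1997.
\bibitem{nik} E. M. Nikishin. Resonance theorems and superlinear operators.
{\em Russian Math. Surveys} 25(6), 1970.
\bibitem{nob} A. Nobel. Hypothesis testing for families of ergodic processes.
{\em Bernoulli} 12, 251--269, 2006.
\bibitem{rr} A. Ram, A. Ramdas. The optimal betting wealth growth rate.
arXiv:2604.25280, 2026.
\bibitem{ram} A. Ramdas. A complete characterization of sequential testability and change
detectability in i.i.d.\ models. arXiv:2609.05752, 2026.
\bibitem{br} B. Ryabko. On asymptotically optimal tests for random number generators.
arXiv:1912.06542, 2019.
\bibitem{r09} D. Ryabko. A criterion for hypothesis testing for stationary processes.
arXiv:0905.4937, 2009.
\bibitem{r12} D. Ryabko. Testing composite hypotheses about discrete ergodic processes.
{\em TEST} 21, 317--329, 2012.
\bibitem{r19} D. Ryabko. {\em Asymptotic Nonparametric Statistical Analysis of Stationary
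Time Series}. Springer, 2019.
\bibitem{shi} P. Shields. Universal redundancy rates do not exist.
{\em IEEE Trans. Inform. Theory} 39, 520--524, 1993.
\bibitem{yan} J.-A. Yan. Caract\'erisation d'une classe d'ensembles convexes de $L^1$ ou
$H^1$. {\em S\'eminaire de Probabilit\'es XIV}, 220--222, Springer, 1980.
\bibitem{yao1} S. Yao. Weak but not strong asymptotic testability. arXiv:2607.26476, 2026.
\bibitem{yao2} S. Yao. Uniform testability implies asymmetric testability.
arXiv:2608.07854, 2026.
\end{thebibliography}

\end{document}
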